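# A Short Convergence Proof for Parallel Mean-Field Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel mean-field updates are fast, but they can oscillate. Baqué, Bagautdinov, Fleuret and Fua showed that damping them in the natural parameters restores convergence once the damping weight exceeds a Lipschitz constant of the energy gradient. The usual analysis of such schemes combines several estimates to make the objective decrease, and then relies on the Łojasiewicz inequality to make the iterates converge.

In this paper, we give a simpler and self-contained proof. The objective decreases by a single differentiation along the step. The iterates converge because the mean-field equations of every discrete random field have only countably many solutions, which we prove with textbook algebra.

## 1. Introduction

Mean-field inference approximates the posterior of a Conditional Random Field (CRF) by a product distribution. For large models, one wants to update all the factors at once, and this can make the iterates cycle.

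Baqué et al. [3] remedy this with a Kullback-Leibler (KL) proximal term of weight $d$. Their main theorem [3, Section 3.2] says that the scheme converges if the expected energy has an $L$-Lipschitz gradient and $d>L$. Their main text does not specify whether this refers to the objective or to the iterates, so we prove both.

The second statement is the harder one. A sequence with vanishing steps can drift forever along a continuum of stationary points. The existing proofs we know of exclude this with the Łojasiewicz inequality or a generalization of it, which is a deep result of real analytic geometry. We observe that in a discrete random field there is no such continuum.

We make three contributions:

- We obtain the decrease of the objective from one identity and the fact that $\log$ has slope at least $1$ on $(0,1]$.
- We obtain convergence of the iterates by counting stationary points, with no genericity assumption and for potentials of any order.
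- We show that the short argument loses nothing. It covers every $d>L$, and a small refinement reaches the best possible damping threshold.

## 2. Background and Related Work

We first fix the notation, which follows [3]. We then review the existing arguments and the ideas we borrow.

### 2.1. Mean-Field Inference

Let $P$ be a positive distribution on variables $X_1,\dots,X_N$, each with finitely many labels $l=0,1,\dots$. A product distribution is a point $q=(q_{i,l})$ of the product of simplices $\mathcal M$. Mean-field inference minimizes the free energy

$$
\mathcal F(q)=\mathcal E(q)+\langle q,\log q\rangle ,\qquad 
\mathcal E(q)=-\mathbf E_{q}[\log P(X)] . \tag{1}
$$

Logarithms act coordinatewise, and $\mathcal E$ is a polynomial in $q$. A point $q\in\mathcal M$ is *stationary* if it solves the mean-field equations $q_{i,l}\propto\exp[-\nabla\mathcal E(q)_{i,l}]$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $L$ is any number such that

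$$
\langle\nabla\mathcal E(p)-\nabla\mathcal E(q),\,p-q\rangle\le L\|p-q\|^2
\qquad\text{for all } p,q\in\mathcal M. \tag{2}
$$

Any Lipschitz constant of $\nabla\mathcal E$ qualifies. In the pairwise case, so does the largest eigenvalue of the Hessian of $\mathcal E$.

### 2.2. Convergence of Proximal Gradient Descent

**Decrease of the objective.** Krähenbühl and Koltun [10] treat concave pairwise energies, and Lê-Huu and Alahari [12] treat damping in the mean parameters. The scheme of [3] is a Bregman proximal gradient method [5]. The shortest analysis we know is that of Bolte et al. [6, Section 4]. It combines the minimality of the new iterate, a descent lemma for $\mathcal E$, and a quadratic lower bound on the divergence.

**Convergence of the iterates.** The standard method [1, 6] bounds the gradient by the step length, applies the Łojasiewicz inequality [13] or its generalizations, and deduces that the trajectory has finite length. It is carried out for sequential proximal mean-field updates in [4]. Recent work on entropic and other Bregman methods uses a scaled form of the same inequality [7, 8].

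### 2.3. Counting Stationary Points

An older principle, due to Ostrowski [15], is that a bounded sequence with vanishing steps either converges or has a continuum of cluster points. To use it, one must know that stationary points are scarce.

Our source for this scarcity is Ax's work on functional transcendence [2]. Kirby [9] used it, together with derivations, to obtain countability results for exponential equations. Okuno [14], extending an argument of Wang, combined it with analytic curve selection to show that Gaussian mixtures have finitely many critical points.

Lemma 1 below belongs to this line of work. Lemma 2 is in substance a special case of a step in Ax's proof, isolated in [9, Fact 6.4]. We invoke none of these results. The case we need follows from two classical facts, familiar from Jacobi's residue formula: a Jacobian is a divergence, and a divergence has no residue.

## 3. Method

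We recall the update, state the theorem, and prove its three parts in turn.

### 3.1. Proximal Gradient for Mean-Field Inference

Fix $d\ge0$, let $\eta=1/(1+d)$, and take $q^0\in\mathcal M$ with positive entries. The scheme of [3] is

$$
q^{t+1}_{i,l}\propto\exp\big[-\eta\,\nabla\mathcal E(q^t)_{i,l}+(1-\eta)\log q^t_{i,l}\big]. \tag{3}
$$

This point is the unique minimizer on $\mathcal M$ of the proximal objective

$$
\langle q,\nabla\mathcal E(q^t)\rangle+\langle q,\log q\rangle+d\,\mathrm{KL}(q\|q^t),
$$

because that objective equals $(1+d)\,\mathrm{KL}(q\|q^{t+1})$ plus a constant. If $d>0$ and $q^0$ has zero entries, they stay zero, and everything below applies to the model with those labels deleted.

**Theorem (Convergence).** *Suppose that $2d+1>L$, which holds in particular if $d>L$. Then:*

1. *$\mathcal F(q^t)$ is non-increasing and converges, and $\sum_t\|q^{t+1}-q^t\|^2<\infty$.*
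2. *Every cluster point of $(q^t)$ is stationary.*
3. *The sequence $(q^t)$ converges.*

This includes undamped updates for concave energies, where $d=0$ and $L\le0$.

### 3.2. Decrease of the Objective

Let $u=q^{t+1}-q^t$, and let $z=q^t+su$ for $0<s<1$. For each $i$, the entries $u_{i,l}$ sum to zero, so

$$
\partial_s\mathcal F(z)=\langle\nabla\mathcal E(z)+\log z,\,u\rangle .
$$

By Eq. 3, the entries of $\nabla\mathcal E(q^t)+(1+d)\log q^{t+1}-d\log q^t$ do not depend on $l$. This vector is therefore orthogonal to $u$, and subtracting it gives

$$
\begin{aligned}
\partial_s\mathcal F(z)
&=\langle\nabla\mathcal E(z)-\nabla\mathcal E(q^t),u\rangle
-\Big\langle\log\frac{q^{t+1}}{z},u\Big\rangle
-d\Big\langle\log\frac{q^{t+1}}{q^t},u\Big\rangle\\
&\le\big(sL-(1-s)-d\big)\|u\|^2 .
\end{aligned} \tag{4}
$$

We bounded the first term by Eq. 2, and the other two by $(a-b)(\log a-\log b)\ge(a-b)^2$ for $a,b\in(0,1]$. Integrating over $s$ yields

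$$
\mathcal F(q^{t+1})\le\mathcal F(q^t)-\tfrac12(2d+1-L)\,\|q^{t+1}-q^t\|^2 . \tag{5}
$$

Since $\mathcal F$ is bounded on $\mathcal M$, part 1 follows.

### 3.3. Cluster Points

Describe a positive $q\in\mathcal M$ by its odds $x_{i,l}=q_{i,l}/q_{i,0}$ for $l\ge1$, listed as a vector $x\in(0,\infty)^n$. Conversely, $q_{i,l}=x_{i,l}/\sum_{l'}x_{i,l'}$, where $x_{i,0}=1$. Hence

$$
R_{i,l}(x)=\nabla\mathcal E(q)_{i,0}-\nabla\mathcal E(q)_{i,l}
$$

is a rational function of $x$ that is bounded and has a positive denominator on $(0,\infty)^n$. Eq. 3 becomes

$$
\log x^{t+1}=\eta\,R(x^t)+(1-\eta)\log x^t . \tag{6}
$$

The right side is a convex combination and $R$ is bounded, so $\log x^t$ stays bounded. Every cluster point of $(q^t)$ is therefore positive. By part 1, $q^t$ and $q^{t+1}$ approach it along the same subsequence. Passing to the limit in Eq. 6 shows that its odds satisfy

$$
\log x=R(x). \tag{7}
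$$

These are the mean-field equations, which proves part 2.

### 3.4. Convergence of the Iterates

Parts 1 and 2 only required $\mathcal E$ to be continuously differentiable. We now use the rationality of $R$, through the following lemma. Its full proof is in the supplementary material below.

**Lemma 1.** *Let $R_1,\dots,R_n$ be real rational functions whose denominators do not vanish on $(0,\infty)^n$. Then Eq. 7 has at most countably many solutions in $(0,\infty)^n$.*

Suppose that some coordinate of $q^t$ has lower limit $\alpha$ and upper limit $\beta>\alpha$. It crosses each $\gamma\in(\alpha,\beta)$ infinitely often, with steps that tend to zero. By compactness, some cluster point has this coordinate equal to $\gamma$. Eq. 7 then has uncountably many solutions, contrary to Lemma 1. This proves part 3. ∎

Intuitively, the logarithm would have to behave like an algebraic function along a continuum of solutions. In one variable, this would force $xR'(x)=1$, whereas the Laurent series of $xR'(x)$ has no constant term. The general proof applies the same observation to a determinant.

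## 4. Evaluation

We compare our proof with the standard one, and then check how much damping it requires.

### 4.1. Comparative Results

Our baseline is the argument of [6], with the iterates kept away from the boundary as in [4]. The original proof is in the supplementary material of [3], which we have not seen.

| Conclusion | Baseline | This paper |
|---|---|---|
| The objective decreases | Minimality of the update, descent lemma, strong convexity of KL | Eq. 4 |
| Cluster points are stationary | Interior bound, gradient bound in terms of the step | Interior bound, limit in Eq. 6 |
| The iterates converge | Łojasiewicz inequality, finite-length argument | Lemma 1 |

The saving in the first two rows is modest, since those steps were already short. The main saving is in the third. A complete baseline proof must include a proof of the Łojasiewicz inequality, which usually goes through semianalytic geometry or resolution of singularities. Lemma 1 replaces both that inequality and the finite-length argument with under a page of basic algebra.

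### 4.2. Sharpness of the Damping Threshold

Let $z$ be a positive probability vector, and let $u$ have zero sum. Cauchy-Schwarz and the bound $|u_l|\le\frac12\|u\|_1$ give

$$
\sum_l u_l^2/z_l\ge\|u\|_1^2\ge2\|u\|^2 .
$$

Summing over the variables and integrating along a segment, we get $\langle\log p-\log q,p-q\rangle\ge2\|p-q\|^2$ for positive $p,q\in\mathcal M$. This doubles both negative terms in the bound of Eq. 4, so the theorem holds whenever $4d+2>L$.

It can fail whenever $4d+2<L$. Take two binary variables with $\mathcal E(q)=L(q_{1,0}q_{2,0}+q_{1,1}q_{2,1})$ up to a constant, whose gradient is $L$-Lipschitz. If both variables have log-odds $w$, then Eq. 6 reads

$$
w\mapsto\frac{d\,w-L\tanh(w/2)}{1+d}.
$$

Since $L/2>2d+1$, some $w>0$ satisfies $(2d+1)w=L\tanh(w/2)$. The iterates started there alternate between $w$ and $-w$.

## 5. Discussion and Future Work

We have proved that fixed-step parallel mean-field inference converges to a single stationary point, using one differentiation and a counting argument.

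Lemma 1 concerns the model and not the algorithm. It therefore gives convergence for any scheme whose steps vanish and whose cluster points are stationary. Checking these two properties for the adaptive and momentum variants, which the theorem of [3] does not cover, is a natural next step. Unlike the Łojasiewicz approach, our argument gives no rate for $\|q^t-\lim q^t\|$. The theorem of [3] does not state one either.

## Supplementary Material: Proof of Lemma 1

A *derivation* is an additive map $\delta$ that satisfies $\delta(fg)=f\,\delta g+g\,\delta f$. Besides transcendence bases and Galois closures, we use two textbook facts [11, Chapters IV and VIII].

- **(A)** Every ideal of a polynomial ring in finitely many variables over a field is finitely generated.
- **(B)** Let $K_0\subset K\subset K'$ be fields of characteristic zero, with $K/K_0$ finite. Every derivation $K_0\to K'$ extends uniquely to a derivation $K\to K'$. This is implicit differentiation.

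**Lemma 2.** *Let $a_1,\dots,a_m$ be algebraically independent over a field $k$ of characteristic zero. Let $K$ be a finite extension of $K_0=k(a_1,\dots,a_m)$, and extend $D_h=a_h\,\partial/\partial a_h$ to $K$ by (B). For $y_1,\dots,y_m\in K$, let $J=(D_hy_j)_{j,h}$. Then $\det(I-J)\ne0$.*

**Proof.** Enlarging $K$, we may assume that $K/K_0$ is Galois. By the uniqueness in (B), the $D_h$ commute with each other and with the Galois group. Call an element $\sum_hD_hg_h$, with $g_h\in K$, a *divergence*.

*Every principal minor of $J$ is a divergence.* After renumbering, its indices are $1,\dots,r$ with $r\ge1$, and

$$
\det(D_hy_j)_{j,h\le r}=\sum_{\sigma\in S_r}\operatorname{sgn}(\sigma)\,
D_{\sigma(1)}\Big(y_1\prod_{j=2}^rD_{\sigma(j)}y_j\Big).
$$

Indeed, when we expand the right side, the terms containing $D_{\sigma(1)}D_{\sigma(j)}y_j$ cancel in pairs upon exchanging $\sigma(1)$ and $\sigma(j)$.

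*The element $1$ is not a divergence.* Suppose that $1=\sum_hD_hg_h$. Averaging over the Galois group, we may take every $g_h$ in $K_0$. Expand in Laurent series in $a_m$ over $k(a_1,\dots,a_{m-1})$, and take constant terms. This kills $D_mg_m$ and commutes with the other $D_h$, so it leaves an identity of the same form in $m-1$ variables. After $m$ steps we reach $1=0$.

Since $1-\det(I-J)$ is a signed sum of principal minors of $J$, it is a divergence. It therefore differs from $1$. ∎

**Proof of Lemma 1.** Let $k\subset\mathbb R$ be the countable field generated by the coefficients of the $R_j$. To each solution, attach the ideal of polynomials over $k$ that vanish at it. By (A), there are only countably many such ideals.

Suppose that there are uncountably many solutions. Then uncountably many share one ideal. A discrete subset of $\mathbb R^n$ is countable, so one of these solutions, $a$, is the limit of a sequence of others, $a^\nu\ne a$. Passing to a subsequence, we may assume that $(a^\nu-a)/\|a^\nu-a\|$ tends to a unit vector $v$.

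Each element of $K=k(a_1,\dots,a_n)$ has the form $f(a)$, where $f$ is a rational function over $k$ whose denominator is nonzero at $a$. Set

$$
\delta\big(f(a)\big)=\lim_{\nu\to\infty}\frac{f(a^\nu)-f(a)}{\|a^\nu-a\|}=\langle\nabla f(a),v\rangle .
$$

This is well defined: if $f(a)=g(a)$, then the numerator of $f-g$ lies in the shared ideal, so $f(a^\nu)=g(a^\nu)$. Thus $\delta:K\to\mathbb R$ is a derivation that vanishes on $k$, and $\delta a_j=v_j$.

Let $y_j=R_j(a)\in K$ and $c_j=v_j/a_j$. The functions $R_j(x)$ and $\log x_j$ agree at $a$ and at every $a^\nu$, so $\delta y_j=c_j$.

Renumber the coordinates so that $a_1,\dots,a_m$ is a transcendence basis of $K$ over $k$, possibly empty. Define the $D_h$ as in Lemma 2. Then

$$
\delta=\sum_{h\le m}c_hD_h ,
$$

because the two sides agree on $k$ and on $a_1,\dots,a_m$, and hence on $K$ by (B). Applying this to $y_1,\dots,y_m$ gives $c=Jc$ for $c=(c_1,\dots,c_m)$. Lemma 2 forces $c=0$. Hence $\delta=0$ and $v=0$, which contradicts $\|v\|=1$. ∎
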